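# The exact price of converting on-line learners to the malicious PAC model

Claude

*Autonomous unpublished manuscript*

Auer and Cesa-Bianchi turned any on-line algorithm making at most $m_0+RK$ mistakes on sequences with $K$ noisy labels into a PAC algorithm with accuracy $\varepsilon$ that tolerates malicious noise rates below $\varepsilon/R$. They asked whether this rate can be moved towards the information-theoretic limit $\varepsilon/(1+\varepsilon)$. We show that, if one-way functions exist, the limit for polynomial-time conversions is exactly $\varepsilon/(R-1+\varepsilon)$. Under this assumption we construct, for every rational $R\ge2$, a concept class of VC-dimension at most one having a deterministic polynomial-time on-line algorithm with mistake bound $\mathrm{poly}(n)+RK$. For every fixed $\varepsilon<1/2$, this class is efficiently PAC learnable at each fixed noise rate below $\varepsilon/(R-1+\varepsilon)$ and at none above it, even by algorithms that output arbitrary randomized circuits. The main tool is a code with exponentially many positions that can be efficiently list decoded from *every* set of positions of a suitable polynomial size.

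## 1. Introduction

In the on-line model of Littlestone [15], a learner predicts the labels of a sequence of instances and pays for each mistake. When $K$ of the labels are chosen by an adversary, many algorithms have a mistake bound of the form $m_0+RK$. We call $R$ the *slope* of the bound. Auer and Cesa-Bianchi [2] proved bounds of this form for their extension of the Closure Algorithm. They also gave an efficient conversion of any on-line algorithm of slope $R$ into a PAC algorithm with accuracy $\varepsilon$ that tolerates every malicious noise rate below $\varepsilon/R$.

Without computational constraints the limit on the noise rate is $\varepsilon/(1+\varepsilon)$ for deterministic hypotheses [14] and $2\varepsilon/(1+2\varepsilon)$ for randomized ones [7]. Blanc [3] recently showed how to reach the latter limit efficiently, given an oracle that minimizes disagreements. The first open problem in [2] asks, in particular, whether a conversion can get closer to $\varepsilon/(1+\varepsilon)$.

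In this paper we answer this question, assuming that one-way functions exist. The critical rate is
$$\eta_R(\varepsilon)=\frac{\varepsilon}{R-1+\varepsilon}.$$
That smaller rates can be tolerated needs no assumption, and follows from a more careful count in the proof of [2]. Our main result is the matching impossibility result. For each rational $R\ge2$ we construct a class with an efficient on-line algorithm of slope $R$ for which, at any fixed accuracy $\varepsilon<1/2$, no efficient PAC algorithm tolerates a fixed rate above $\eta_R(\varepsilon)$. The PAC algorithm may use the code of the on-line algorithm in any way, and its hypotheses may be arbitrary randomized circuits. For slopes growing polynomially with the size parameter, we determine the limit up to any constant factor $1+\gamma$, with a class that depends on $\gamma$. Some assumption is necessary, because disagreements can be minimized efficiently if $\mathrm P=\mathrm{NP}$.

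The earlier hardness results for adversarial noise that we know, such as those in [9,14], concern particular classes and do not locate the tolerable rate exactly. Blum [5] used one-way functions to separate PAC learning from on-line learning in the absence of noise. The closest construction to ours is that of Blanc, Huang, Malkin and Servedio [4], who separate malicious from nasty noise under a fixed distribution. They store the key of a pseudorandom function in an error-correcting code, whose symbols a malicious adversary can erase by adding examples.

We use the same idea, but an ordinary code does not suffice here. An on-line adversary chooses the instances, and so can confine them to a few positions of the code. We therefore build a code with $2^n$ positions that can be decoded from any $N=\mathrm{poly}(n)$ of them. Decoding works almost up to the noise level at which the positions cease to carry any information about the key. This construction, given in section 4, is unconditional.

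## 2. Notation and basic tools

We consider families of concept classes $\mathcal C_n$ over domains $X_n$ of strings of length polynomial in $n$. In each trial an on-line algorithm $A$ announces a hypothesis from a class $\mathcal H_n$ and then receives a labeled instance. A misclassified instance is a *counterexample*, positive or negative according to its label. As in [2], $\mathrm{MB}(A,\mathcal C_n,\mathcal H_n,K)$ is the largest number of mistakes of $A$ on a sequence that disagrees with some target in $\mathcal C_n$ in at most $K$ trials.

We say that $A$ is *efficient with slope $R$* if the following hold:

- $A$ is deterministic and runs in polynomial time;
- its hypotheses are circuits of size polynomial in $n$;
- $\mathrm{MB}(A,\mathcal C_n,\mathcal H_n,K)\le m_0+RK$ for all $K$, where $m_0$ is polynomial in $n$.

Throughout, $R=R(n)\ge2$ is rational, polynomially bounded, and computable in time polynomial in $n$.

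In the malicious PAC model [14] with noise rate $\eta$, each call to the oracle tosses an independent coin. With probability $1-\eta$ it returns $(x,C(x))$, where $C$ is the target and $x$ is drawn from an unknown distribution $\mathcal D$. Otherwise an adversary chooses the example. A hypothesis $H$ has *accuracy* $\varepsilon$ if $\Pr_{x\sim\mathcal D}[H(x)\ne C(x)]\le\varepsilon$, where the probability includes the coins of $H$, if any. An adversary can imitate any smaller noise rate by sometimes returning honest examples.

A quantity is *negligible* if it is $n^{-\omega(1)}$. One-way functions are meant to be secure against probabilistic polynomial-time algorithms for all large $n$. We use four published results.

**Fact 2.1** ([1], in the form of [2, lemma 6.1]). Let $\mathcal H$ have VC-dimension $d$, and draw
$$m\ge\frac{8}{\gamma^2\varepsilon}\Big(d\ln\frac{48}{\gamma^2\varepsilon}+\ln\frac4\delta\Big)$$
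independent noise-free examples. With probability at least $1-\delta$, each $H\in\mathcal H$ that errs on at most $(1-\gamma)\varepsilon m$ of them has accuracy $\varepsilon$.

**Fact 2.2** [11]. Given $W\subseteq\mathbf F_q^2$, one can list all polynomials of degree less than $\ell$ whose graphs contain more than $\sqrt{\ell|W|}$ points of $W$, in deterministic time polynomial in $q$ and $\ell$.

**Fact 2.3** [10,12,16]. If one-way functions exist, then there is a pseudorandom family of functions $f_s:\{0,1\}^n\to\{0,1\}^n$, with $s\in\{0,1\}^n$. There is also a polynomial-time function $\mathrm{Com}(\sigma,s,r)$, with $\sigma$ and $r$ of polynomial length, that has two properties.

1. All but a negligible fraction of the strings $\sigma$ are *binding*, meaning that $\mathrm{Com}(\sigma,s,r)$ determines $s$.
2. For uniform $\sigma,s,r$, the triples $(\sigma,s,\mathrm{Com}(\sigma,s,r))$ and $(\sigma,s,\mathrm{Com}(\sigma,0^n,r))$ are computationally indistinguishable.

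**Fact 2.4** [18]. Choose $j\in\{2,\dots,\ell+1\}$ uniformly, and then a uniform affine map $g:\mathbf F_2^\ell\to\mathbf F_2^j$. For every nonempty $\Omega\subseteq\mathbf F_2^\ell$, the map $g$ has exactly one zero in $\Omega$ with probability at least $1/(8\ell)$.

## 3. A sharper analysis of the conversion

The algorithm $A_{\rm pac}$ of [2] repeatedly finds in its sample a counterexample to the current hypothesis of $A$, removes it, and gives it to $A$. When no counterexample is left, it outputs the current hypothesis. We first observe that this algorithm already reaches $\eta_R(\varepsilon)$.

**Theorem 3.1.** Suppose $\mathrm{MB}(A,\mathcal C,\mathcal H,K)\le m_0+RK$ for all $K$, and let $d$ be the VC-dimension of $\mathcal H$. For $0<\varepsilon\le1/2$ and $0<\gamma,\delta<1$, algorithm $A_{\rm pac}$ achieves accuracy $\varepsilon$ with probability at least $1-\delta$ at noise rate $(1-\gamma)\eta_R(\varepsilon)$, using a sample of size
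$$m=O\Big(\frac{m_0}{\gamma\varepsilon}+\frac{d\ln(2/(\gamma\varepsilon))+R\ln(2/\delta)}{\gamma^2\varepsilon}\Big).$$

*Proof.* Write $\eta^*=\eta_R(\varepsilon)$, so that $\varepsilon/R\le\eta^*\le1/2$ and $(R-1)\eta^*=\varepsilon(1-\eta^*)$. Let $K$ be the number of examples chosen by the adversary, and let $m'=m-K$. By Bernstein's inequality, $K\le(1-\gamma/2)\eta^*m$ except with probability $\exp(-\gamma^2\eta^*m/8)\le\delta/2$. In that case $m'\ge(1-\eta^*)m\ge m/2$ and $(R-1)K\le(1-\gamma/2)\varepsilon m'$.

Suppose that $A$ receives $M_1$ honest and $M_2$ adversarial examples. Each causes a mistake, so $M_1+M_2\le m_0+RM_2$. The final hypothesis is correct on every honest example that was not removed. Hence the number of honest examples on which it errs is at most
$$M_1\le m_0+(R-1)K\le(1-\gamma/4)\varepsilon m',$$
provided $m\ge8m_0/(\gamma\varepsilon)$. Given the oracle's coins, the honest examples are independent draws from $\mathcal D$. Fact 2.1 with $\gamma/4$ and $\delta/2$ completes the proof. □

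## 4. Decoding from an arbitrary set of positions

Let $\ell=\ell(n)\ge 1$ be polynomially bounded and efficiently computable. We call the elements of $U=\{0,1\}^n$ *positions* and those of $\{0,1\}^\ell$ *keys*. Given a field $\mathbf F=\mathbf F_q$, a key $\kappa$ defines the polynomial $P_\kappa(z)=\sum_i\kappa_iz^{i-1}$.

Let $E\subseteq\mathbf F$, and let $h:U\to\mathbf F^E$ assign a word to each position. We say that $\kappa$ *hits* $u$ if $h(u)_e=P_\kappa(e)$ for some $e\in E$, and that $\kappa$ *misses* $u$ otherwise. The next theorem recovers a key from any $N$ positions among which it has slightly fewer hits than expected.

**Theorem 4.1.** Fix a rational $0<\zeta\le1/20$. There are polynomially bounded $q$ and $N\ge n$, a set $E\subseteq\mathbf F_q$, a deterministic polynomial-time algorithm Dec, and an efficiently samplable and evaluable pairwise independent family of maps $h:U\to\mathbf F_q^E$, such that the following hold.

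1. For every $\kappa$ and $u$, $\Pr_h[\kappa\text{ hits }u]\le(1+\zeta/2)/R$.
2. With probability at least $1-2^{-n}$ the map $h$ is *good*, in the following sense. For every $S\subseteq U$ of size $N$, the list $\mathrm{Dec}(h,S)$ contains every key that hits fewer than $N/R$ elements of $S$.

The decoder first deletes a few symbols from each word $h(u)$, $u\in S$, so that no short combination of symbols occurs too often. By counting, few combinations can then occur too seldom. A key with few hits must contain many of these, and this allows us to find it.

We begin by fixing the parameters. Let $\theta=\zeta/72$, and let $k$ be the least even integer with $(k+1)!\ge1/\theta$. Both are constants. Put
$$\beta=\frac{\theta^2}{2\ell R},\qquad\lambda=\frac{\theta\beta^k}{k+1},\qquad\xi=\frac\lambda8,\qquad J=\Big\lceil\frac{n+2}{\xi}\Big\rceil.$$
Let $q$ be the least power of two with $q\ge Rk^2J/(\xi\lambda)$. Let $L$ be the least integer for which
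$$p:=1-(1-1/q)^L\ge(1+\zeta/4)/R.$$
The right-hand side is less than $1-1/\mathrm e$, so $L\le q$ and we can fix $E\subseteq\mathbf F$ of size $L$.

Set $\mu=L/q$. The minimality of $L$, together with $q\ge4R/\zeta$ and $\mu/2\le p\le\mu$, gives
$$p\le\frac{1+\zeta/2}{R},\qquad\frac1R\le\mu\le\min\Big\{1,\frac3R\Big\},\qquad\frac{k^2J}{\xi}\le\lambda L.\tag{1}$$

A *$j$-pattern* is a map $\tau$ from a $j$-element set $\mathrm{dom}\,\tau\subseteq E$ to $\mathbf F$. We write $|\tau|=j$, and $\tau\subseteq y$ if the word $y\in\mathbf F^E$ extends $\tau$. Let $\mathcal P$ be the set of patterns of sizes $1,\dots,k$, and put
$$Q=|\mathcal P|,\qquad M=\lceil Qq^k/\xi\rceil,\qquad t=n+Q\lceil\log_2(M+1)\rceil,\qquad N=\lceil tq^k/\xi\rceil.$$
All these numbers are polynomially bounded.

We draw $h$ from a $t$-wise independent family with uniform values, for instance the polynomials of degree less than $t$ over the field with $q^L$ elements. A key then hits a position with probability $p$, so part 1 of the theorem follows from (1).

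Given $S$ of size $N$ and sets $I_u\subseteq E$ of deleted coordinates, define the *frequency* of a pattern by
$$\varphi(\tau)=\frac1N\,\big|\{u\in S:\ \tau\subseteq h(u),\ \mathrm{dom}\,\tau\cap I_u=\emptyset\}\big|.$$

**Lemma 4.2.** There is a deterministic polynomial-time procedure that, given $h$ and $S\subseteq U$ of size $N$, either reports failure or finds sets $I_u$ with
$$|I_u|\le\lambda L\quad(u\in S),\qquad\varphi(\tau)\le(1+\lambda)q^{-|\tau|}\quad(\tau\in\mathcal P).\tag{2}$$
With probability at least $1-2^{-n}$ over $h$, it succeeds for every $S$.

The first step of the proof is the deletion method of Rödl and Ruciński [17] (see also [13]). The aim of obtaining limited independence after discarding a few coordinates is familiar from the two-source extractors of Chattopadhyay and Zuckerman [8].

*Proof.* A *weighting* is a map $w:\mathcal P\to[0,1]$ with sum at most one. For a word $y$ and a set $I\subseteq E$, let
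$$Y_w(y,I)=\sum_{\tau\subseteq y,\ \mathrm{dom}\,\tau\cap I=\emptyset}w(\tau)q^{|\tau|}.$$
This is at most $q^k$. Call $y$ *$w$-heavy* if $Y_w(y,I)>1+\xi$ for every $I$ with $|I|\le kJ$.

We first bound the probability that a uniform word $y$ is $w$-heavy. Let $Z$ be the sum of $\prod_{i=1}^Jw(\tau_i)q^{|\tau_i|}$ over all sequences $\tau_1,\dots,\tau_J\subseteq y$ with pairwise disjoint domains. Patterns with disjoint domains occur independently, so $\mathbf E[Z]\le1$.

Suppose $y$ is $w$-heavy. The domains of $\tau_1,\dots,\tau_{i-1}$ cover at most $kJ$ coordinates, so the sum of $w(\tau_i)q^{|\tau_i|}$ over the admissible $\tau_i$ always exceeds $1+\xi$. Thus $Z\ge(1+\xi)^J\ge2^{\xi J}\ge2^{n+2}$. By Markov's inequality, a uniform word is $w$-heavy with probability at most $2^{-n-2}$.

By $t$-wise independence, the probability that $t$ or more positions have $w$-heavy words is at most $2^{nt}2^{-(n+2)t}=4^{-t}$. There are at most $(M+1)^Q$ weightings whose values are multiples of $1/M$. Hence, with probability at least $1-2^{-n}$, each of them has fewer than $t$ positions with heavy words. Fix such an $h$, and any $S$ of size $N$.

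Let $w$ be any probability distribution on $\mathcal P$. Rounding its values down to multiples of $1/M$ changes each $Y_w(y,I)$ by at most $Qq^k/M\le\xi$. So there are sets $I_u$ of size at most $kJ$ for which
$$\sum_\tau w(\tau)q^{|\tau|}\varphi(\tau)=\frac1N\sum_{u\in S}Y_w(h(u),I_u)\le1+2\xi+\frac{tq^k}N\le1+3\xi.$$
By the minimax theorem, there is a single distribution on such families $(I_u)_{u\in S}$ under which $\mathbf E[\varphi(\tau)]\le(1+3\xi)q^{-|\tau|}$ for all $\tau\in\mathcal P$.

Now consider the following system. It has nonnegative variables $x_{u,e}$ for $u\in S$ and $e\in E$, and $z_{u,\tau}$ for $u\in S$ and $\tau\subseteq h(u)$:
$$\sum_ex_{u,e}\le kJ,\qquad z_{u,\tau}+\sum_{e\in\mathrm{dom}\,\tau}x_{u,e}\ge1,\qquad\sum_{u:\,\tau\subseteq h(u)}z_{u,\tau}\le(1+3\xi)Nq^{-|\tau|}.$$
It is feasible, as shown by $x_{u,e}=\Pr[e\in I_u]$ and $z_{u,\tau}=\Pr[\mathrm{dom}\,\tau\cap I_u=\emptyset]$.

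The procedure solves this linear system of polynomial size, and reports failure if there is no solution. Otherwise it outputs $I_u=\{e:x_{u,e}\ge\xi/k\}$. Then $|I_u|\le k^2J/\xi\le\lambda L$ by (1). If $\tau\subseteq h(u)$ and $\mathrm{dom}\,\tau$ avoids $I_u$, then $z_{u,\tau}\ge1-\xi$. Therefore
$$q^{|\tau|}\varphi(\tau)\le\frac{1+3\xi}{1-\xi}\le1+8\xi=1+\lambda.\qquad\square$$

Let $\Gamma_\kappa=\{(e,P_\kappa(e)):e\in E\}$. The second lemma extends fact 2.2 from points to tuples.

**Lemma 4.3.** Let $1\le j\le k$, and let $G\subseteq(E\times\mathbf F)^j$ have size at most $(\beta Lq)^j$. In polynomial time one can compute a list containing every key with $|G\cap\Gamma_\kappa^j|>j\theta L^j$.

*Proof.* Since $q/R\le L$, we have $\sqrt{\ell\beta Lq}<\theta L$. So the case $j=1$ follows from fact 2.2.

For $j>1$ and $v\in E\times\mathbf F$, let $G_v$ be the set of $(j-1)$-tuples $\mathbf v$ with $(v,\mathbf v)\in G$. The set $W=\{v:|G_v|>(\beta Lq)^{j-1}\}$ has size at most $\beta Lq$. We apply the case $j=1$ to $W$ and the case $j-1$ to each $G_v$ with $v\notin W$, and output the union of the lists. A key outside this union satisfies
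$$|G\cap\Gamma_\kappa^j|\le\theta L\cdot L^{j-1}+L\cdot(j-1)\theta L^{j-1}=j\theta L^j.$$
The recursion makes $O((Lq)^k)$ calls to the algorithm of fact 2.2. □

*Proof of theorem 4.1.* Algorithm Dec runs the procedure of lemma 4.2, and returns the empty list if it fails. Otherwise (2) holds. Call a $j$-pattern *rare* if $\varphi(\tau)<(1-\theta)q^{-j}$.

Each $I_u$ meets at most a fraction $j\lambda$ of the $j$-subsets of $E$. So the average of $q^j\varphi(\tau)$ over the $\binom Ljq^j$ patterns of size $j$ is at least $1-j\lambda$. The numbers $1+\lambda-q^j\varphi(\tau)$ are nonnegative by (2), and their average is at most $(k+1)\lambda=\theta\beta^k$. It follows that at most a fraction $\beta^k$ of the $j$-patterns are rare.

Let $G_j$ consist of all $j!$ orderings of each rare $j$-pattern. Then $|G_j|\le(\beta Lq)^j$. Dec applies lemma 4.3 to $G_1,\dots,G_k$ and outputs the union of the lists.

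Let $\kappa$ be a key that is not listed. We must show that it hits at least $N/R$ elements of $S$. Let $\nu_u$ be the number of $e\in E\setminus I_u$ with $h(u)_e=P_\kappa(e)$, and put
$$\Phi_j=\frac1N\sum_{u\in S}\binom{\nu_u}{j}=\sum_{\tau\subseteq\Gamma_\kappa,\ |\tau|=j}\varphi(\tau),\qquad b_j=\binom Ljq^{-j}\le\frac{\mu^j}{j!}.$$
For $j\le k$, (2) gives $\Phi_j\le(1+\theta)b_j$. As $\kappa$ is not listed, $\Gamma_\kappa$ contains at most $j\theta L^j/j!$ rare $j$-patterns. Hence $\Phi_j\ge(1-\theta)b_j-j\theta\mu^j/j!$. Using $\mu\le1$, we get
$$\sum_{j=1}^k|\Phi_j-b_j|\le\theta\mu\sum_{j\ge1}\frac{j+1}{j!}<5\theta\mu.$$

Since $k$ is even, the Bonferroni inequalities give
$$\frac{|\{u\in S:\nu_u\ge1\}|}{N}\ge\sum_{j=1}^k(-1)^{j-1}\Phi_j,\qquad p\le\sum_{j=1}^k(-1)^{j-1}b_j+b_{k+1}.$$
Moreover, $b_{k+1}\le\theta\mu$ by the choice of $k$. Every $u$ with $\nu_u\ge1$ is hit by $\kappa$. So the fraction of $S$ that $\kappa$ hits is at least
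$$p-6\theta\mu\ge\frac{1+\zeta/4-18\theta}{R}=\frac1R.\qquad\square$$

## 5. The concept class and its on-line algorithm

From now on we assume that one-way functions exist. Fix a rational $0<\gamma<1$ and put $\zeta=\gamma/20$. We read a key as a pair $\kappa=(s,r)$ of inputs to the function Com of fact 2.3, and we apply theorem 4.1 with the resulting key length $\ell$.

A *header* is a tuple $\pi=(h,\sigma,c,g)$. Here $h$ describes a map from the family of theorem 4.1, the strings $\sigma$ and $c$ have the lengths of the first argument and of the value of Com, and $g$ is an affine map as in fact 2.4. A key $\kappa=(s,r)$ *opens* $\pi$ if
$$\mathrm{Com}(\sigma,s,r)=c\quad\text{and}\quad g(\kappa)=0.$$
A header is *regular* if $h$ is good and exactly one key opens it. No algorithm will need to test regularity.

The domain $X_n$ consists of the triples $(\pi,u,w)$, where $\pi$ is a header, $u$ is a position and $w\in\{0,1\}^n$. For $\kappa=(s,r)$ let
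$$C_{\pi,\kappa}=\{(\pi,u,f_s(u)):\ \kappa\text{ misses }u\text{ under }h\}.$$
The class $\mathcal C_n^{R,\gamma}$ consists of the sets $C_{\pi,\kappa}$ for which $\pi$ is regular and $\kappa$ opens $\pi$. These concepts are pairwise disjoint, so the class has VC-dimension at most one.

The hypothesis class $\mathcal H_n$ consists of all sets $C_{\pi,\kappa}$ and all sets of at most $N$ instances. Two distinct instances *conflict* if they have different headers or the same position. No concept contains two conflicting instances. Our algorithm (see figure 1) cancels such pairs, in the manner of the majority vote algorithm of Boyer and Moore [6].

> **Algorithm CT.** Set $B:=\emptyset$ and repeat the following steps.
>
> 1. **While** $|B|<N$, use the hypothesis $B$.
>    - On a negative counterexample $x$, delete $x$ from $B$.
>    - On a positive counterexample $x$, delete one element of $B$ that conflicts with $x$. If there is none, add $x$ to $B$.
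> 2. The elements of $B$ now share a header $\pi=(h,\sigma,c,g)$, and their positions form a set $S$ of size $N$. Compute $\mathrm{Dec}(h,S)$ and set $B:=\emptyset$.
> 3. **If** some listed key $\kappa$ opens $\pi$, **then** use the hypothesis $C_{\pi,\kappa}$ until it has made $N$ mistakes.

Figure 1. Algorithm CT (Collect and Test).

**Theorem 5.1.** Algorithm CT spends time polynomial in $n$ on each trial, and for all $K\ge0$,
$$\mathrm{MB}(\mathrm{CT},\mathcal C_n^{R,\gamma},\mathcal H_n,K)\le2N+RK.$$

*Proof.* The time bound follows from theorem 4.1. Let $C_{\pi^*,\kappa^*}$ be the target. We divide the mistakes into disjoint groups, in each of which at least a fraction $1/R$ of the labels are noisy.

A mistake that causes a deletion in step 1 is grouped with the mistake that inserted the deleted element. No concept agrees with both labels, so one of the two is noisy.

Next consider the $N$ mistakes that inserted the elements present in $B$ at step 2. If no key is accepted in step 3, they form a group. When $\pi\ne\pi^*$, all their labels are noisy. When $\pi=\pi^*$, the map $h$ is good and $\kappa^*$ was not listed. Then $\kappa^*$ hits at least $N/R$ positions of $S$, and the corresponding positive labels are noisy.

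If a key is accepted and step 3 is completed, we group these $N$ mistakes with the $N$ mistakes of step 3. When $\pi\ne\pi^*$, the first $N$ labels are noisy. When $\pi=\pi^*$, regularity gives $\kappa=\kappa^*$, so the last $N$ labels are noisy. In either case at least half of the group is noisy.

At any moment fewer than $2N$ mistakes are outside the completed groups, and those groups contain at most $RK$ mistakes. □

## 6. A matching bound on the tolerable noise rate

The adversary's plan is to supply the positions that the key hits, so that the positions of the positive examples become exactly uniform.

**Theorem 6.1.** Assume that one-way functions exist, and fix a rational $0<\varepsilon\le1/2$ and a constant $b>0$. Let $A'$ be a probabilistic polynomial-time algorithm that outputs a possibly randomized circuit. For all sufficiently large $n$ there are a target in $\mathcal C_n^{R,\gamma}$, a distribution, and a malicious adversary of rate $\eta_R(\varepsilon)$, for which $A'$ achieves accuracy $(1-\gamma)\varepsilon$ with probability less than $n^{-b}$.

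*Proof.* Let $\eta=\eta_R(\varepsilon)$, and put
$$\bar p=\frac{1+\zeta}R,\qquad\omega=\frac\eta{\bar p},\qquad a=\frac{\omega(1-\bar p)}{1-\eta}=\frac{\varepsilon}{R-1}\cdot\frac{R-1-\zeta}{1+\zeta}.$$
Then $(1-2\zeta)\varepsilon\le a\le\varepsilon$ and $(1-\eta)a+\eta=\omega$.

*The target.* Draw $h,\sigma,s,r,g$ independently, with $g$ as in fact 2.4. Let $c=\mathrm{Com}(\sigma,s,r)$ and $\pi=(h,\sigma,c,g)$. Let $\mathcal E$ be the event that $\sigma$ is binding, $\pi$ is regular, and the key $\kappa$ that opens $\pi$ hits at most a fraction $\bar p$ of $U$.

Apply fact 2.4 to the set of keys $(s',r')$ with $\mathrm{Com}(\sigma,s',r')=c$. It shows that exactly one key opens $\pi$ with probability at least $1/(8\ell)$. This key is independent of $h$. By part 1 of theorem 4.1 and pairwise independence, the fraction of $U$ that it hits has mean at most $\bar p-\zeta/(2R)$ and variance at most $2^{-n}$. Chebyshev's inequality, fact 2.3 and part 2 of theorem 4.1 now give
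$$\Pr[\mathcal E]\ge\frac1{9\ell}\tag{3}$$
for large $n$.

On $\mathcal E$ the first component of $\kappa$ is $s$, because $\sigma$ is binding. We take $C_{\pi,\kappa}$ as the target. Let $V$ be the set of positions missed by $\kappa$, and let $\rho=|V|/|U|$. Then $\rho\ge1-\bar p\ge2/5$.

*The distribution and the adversary.* With probability $a$, the distribution $\mathcal D$ gives $(\pi,u,f_s(u))$ with $u$ uniform in $V$. Otherwise it gives $(\pi,u,w)$ with $u$ and $w$ uniform in $\{0,1\}^n$. The adversary returns $(\pi,u,f_s(u))$ with label 1, where $u$ has distribution
$$\frac{\mathrm{Unif}(U)-(1-\bar p)\,\mathrm{Unif}(V)}{\bar p}.$$
This is a probability distribution because $\rho\ge1-\bar p$.

For any $F:U\to\{0,1\}^n$, let $\mathcal S(\pi,F)$ be the following source of examples. It draws $u$ and $w$ uniformly. With probability $\omega$ it outputs $(\pi,u,F(u))$ with label 1, and otherwise it outputs $(\pi,u,w)$ with label 0.

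Since $(1-\eta)a=\omega(1-\bar p)$ and $\eta=\omega\bar p$, the two terms involving $\mathrm{Unif}(V)$ cancel in the output distribution of the malicious oracle. That distribution is therefore within statistical distance $2^{-n}$ of $\mathcal S(\pi,f_s)$. The only difference comes from the event that a uniform $w$ equals $f_s(u)$.

*A distinguisher.* For a hypothesis $H$ define
$$\alpha_1=\Pr_u[H(\pi,u,F(u))=1],\qquad\alpha_0=\Pr_{u,w}[H(\pi,u,w)=1].$$
The following polynomial-time test $T$ receives $\pi$ and has oracle access to $F$.

1. Run $A'$ on examples from $\mathcal S(\pi,F)$, obtaining $H$. (Coins of bias $\omega$ are simulated with negligible error.)
2. Estimate each of $\alpha_1$ and $\alpha_0$ from $n$ new samples. Accept if the estimate of $\alpha_1-\alpha_0$ is at least $2\zeta$.
3. Draw $\lceil N/\zeta\rceil$ new positions $u$, and retain those on which $H(\pi,u,F(u))$ outputs 1. Reject unless at least $N$ are retained and the first $N$ are distinct. Let $S$ be the set of these $N$ positions.
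4. Draw a new position $u^*$. Accept if $f_{s'}(u^*)=F(u^*)$ for some $(s',r')\in\mathrm{Dec}(h,S)$, and reject otherwise.

Suppose first that $F$ is a uniformly random function independent of $\pi$. Except with negligible probability, all the positions drawn are distinct, so each value of $F$ that $T$ reads is a new uniform string. The two estimates in step 2 then have the same mean, and step 2 accepts with negligible probability by Hoeffding's inequality. Step 4 accepts with probability at most $\mathrm{poly}(n)2^{-n}$.

Now let $F=f_s$. By fact 2.3 we may first replace $c$ by a commitment to $0^n$, and then replace $f_s$ by a random function. Each replacement changes the acceptance probability negligibly. Hence
$$\Pr[T\text{ accepts }(\pi,f_s)]\ \text{ is negligible.}\tag{4}$$

*An accurate hypothesis makes $T$ accept.* Let $F=f_s$. Suppose that $\mathcal E$ holds and that $H$ has accuracy $(1-\gamma)\varepsilon$. Put $\alpha_V=\Pr_{u\in V}[H(\pi,u,f_s(u))=1]$. Since $a\le1/2$,
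$$(1-\gamma)\varepsilon\ge a(1-\alpha_V)+(1-a)\alpha_0-2^{-n}\ge a(1-\alpha_V+\alpha_0)-2^{-n}.$$
Using $a\ge(1-2\zeta)\varepsilon$ and $\gamma=20\zeta$, we obtain $\alpha_V-\alpha_0\ge16\zeta$ for large $n$.

If $\alpha_1-\alpha_0\ge4\zeta$, then step 2 accepts except with negligible probability.

Otherwise $\alpha_V\ge\alpha_1+12\zeta$. Each position in step 3 is retained with probability $\alpha_1\ge\rho\alpha_V\ge6\zeta$, so step 3 rejects with negligible probability. The retained positions are independent, and each lies in $V$ with probability
$$\frac{\rho\alpha_V}{\alpha_1}\ge\rho(1+12\zeta)\ge1-\bar p+4\zeta\ge1-\frac1R+3\zeta.$$
Since $N\ge n$, Hoeffding's inequality shows that $\kappa$ hits fewer than $N/R$ elements of $S$, except with negligible probability. As $h$ is good, Dec then lists $\kappa$ and step 4 accepts.

Finally, suppose the theorem fails for infinitely many $n$. For each such $n$ and each outcome in $\mathcal E$, algorithm $A'$ finds an accurate hypothesis with probability at least $n^{-b}$. By (3), $T$ then accepts $(\pi,f_s)$ with probability at least $n^{-b}/(9\ell)$ minus a negligible term. This contradicts (4). □

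We can now answer the question of [2]. The first corollary allows the slope to grow with $n$.

**Corollary 6.2.** Assume that one-way functions exist, and fix $0<\varepsilon<1/2$ and $0<\gamma<1$. For every $R=R(n)$ as in section 2, there is a class with an efficient on-line algorithm of slope $R$ that no polynomial-time algorithm learns with accuracy $\varepsilon$ at malicious noise rate $(1+\gamma)\eta_R(\varepsilon)$.

*Proof.* Choose a rational $\varepsilon'$ with $\varepsilon<\varepsilon'\le\min\{1/2,(1+\gamma)\varepsilon\}$, and a rational $\gamma'>0$ with $(1-\gamma')\varepsilon'\ge\varepsilon$. Then $\eta_R(\varepsilon')\le(1+\gamma)\eta_R(\varepsilon)$. Apply theorems 5.1 and 6.1 with $\varepsilon'$ and $\gamma'$. □

For a constant slope, padding gives one class with an exact threshold at every accuracy.

**Corollary 6.3.** Assume that one-way functions exist. For every rational constant $R\ge2$ there is a class of VC-dimension at most one, with an efficient on-line algorithm of slope $R$, such that the following hold for all constants $0<\varepsilon<1/2$ and $\eta$.

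1. If $\eta<\eta_R(\varepsilon)$, the class is learnable in polynomial time with accuracy $\varepsilon$ at malicious noise rate $\eta$.
2. If $\eta>\eta_R(\varepsilon)$, it is not, even with randomized hypotheses.

*Proof.* Take $\gamma=1/i$ for an integer $i\ge2$, and let $n\ge2$. In section 4 we then have $k=O(i)$, $q\le(in)^{O(k)}$ and $Q\le(in)^{O(k^2)}$. The construction is uniform in $i$. The instance length, the number $N$ and the time per trial of CT are bounded by a fixed polynomial in $Q$, and hence by $n^{O(i^3)}$.

Give the class $\mathcal C_n^{R,1/i}$ the new index $\bar n=2^i(2n^{i^3}+1)$, from which $i$ and $n$ can be recovered efficiently. Give all other indices the class $\{\emptyset\}$. For the resulting family, CT is efficient in $\bar n$ with slope $R$. Part 1 thus follows from theorem 3.1.

For part 2, choose a rational $\varepsilon'\in(\varepsilon,1/2]$ with $\eta_R(\varepsilon')\le\eta$, and then $i$ with $(1-1/i)\varepsilon'\ge\varepsilon$. For this fixed $i$, time polynomial in $\bar n$ is polynomial in $n$. A learner for the family would therefore contradict theorem 6.1. □

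**Remark.** For $R=2$ the threshold is $\varepsilon/(1+\varepsilon)$. Randomized hypotheses can pass this rate when an oracle for minimizing disagreements is available [3]. Corollary 6.3 shows that, if one-way functions exist, an efficient on-line algorithm cannot replace that oracle, even when its slope is 2.

## 7. Conclusions and open problems

We have shown that the conversion of Auer and Cesa-Bianchi tolerates every malicious noise rate below $\varepsilon/(R-1+\varepsilon)$. If one-way functions exist, then for fixed $\varepsilon<1/2$ no polynomial-time conversion improves this rate by any constant factor larger than one. In particular, among constant rational slopes, the limit $\varepsilon/(1+\varepsilon)$ can be approached in general only for $R=2$.

Our classes are built for the purpose, and the result does not exclude better algorithms for particular classes such as monomials. It is open whether a natural class has the same threshold. We also do not know whether the good maps of theorem 4.1 can be constructed deterministically. Finally, we have not determined the smallest sample size with which an efficient conversion can approach the critical rate.
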